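\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\act}[1]{\langle #1\rangle}

\title{Exponential Weights Algorithms need not converge\\ in Common Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider players who repeat a finite game, each running an exponential weights algorithm with a constant learning rate against the realized actions of the others. D'Andrea, Gensbittel and Renault asked whether the mixed action profile always converges when the players have a common payoff. We show that it does not. For every $\varepsilon>0$ we construct a common payoff game with two actions per player, and learning rates, for which the mixed action of one player oscillates forever between $[0,\varepsilon]$ and $[1-\varepsilon,1]$. So does the empirical frequency of this player's action. This happens with probability at least $1-\varepsilon$ from uniform initial weights, and with positive probability from any positive initial weights. In a variant of the game, the process converges to a pure Nash equilibrium which is not strict. This answers a second question of the same authors.
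\end{abstract}

\noindent\textbf{Keywords:} Learning in Games, Exponential Weights Algorithms, Common Payoff Games, Last-Iterate Convergence.

\section{Introduction}

\textbf{Motivation:}
Common payoff games are the most favorable setting for independent learners. The players have no conflict of interest, a pure equilibrium exists, and every profitable deviation benefits everyone. One expects a standard learning rule to settle down in such games.

D'Andrea, Gensbittel and Renault \cite{DGR} study the exponential weights (EW) algorithm when each player has their own constant learning rate and observes the actions actually played. The mixed profile $p^t$ is then a Markov chain. They prove that any limit of $p^t$ is a Nash Equilibrium with Equalizing Payoffs (NEEP), that is, an equilibrium at which each player is indifferent between the actions in their support against every pure profile in the support of the others. They also prove almost sure convergence in strong coordination games, and report it for $2\times2$ common payoff games. Their first two open questions ask whether a pure but non-strict equilibrium can be a limit, and whether EW converges in every common payoff game. We answer both.

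\medskip
\textbf{Related literature:}
Fictitious play approaches the set of equilibria in common payoff games \cite{MS}. For EW in potential games, convergence results are known with suitably decreasing learning rates \cite{HCM}, and approximate versions with small constant rates and added noise \cite{KPT}. The stability of strict equilibria under noisy feedback is studied in \cite{GVM}.

When players observe expected payoffs, EW is deterministic. Large learning rates can then produce cycles and chaos in two-player, two-action congestion games \cite{PPP}; see \cite{WALZM} for an analysis of symmetric $2\times2$ games. These examples do not answer the question of \cite{DGR}. With realized actions every finite sequence of profiles has positive probability, and a process which keeps returning near a strict equilibrium is eventually absorbed by it \cite[Theorem 1]{DGR}. The non-convergence results that we know for realized actions \cite{BNP,MPS,DGR} concern games without a common payoff.

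Our construction is related to several earlier ideas. Successive periods of rapidly increasing length give the slow convergence results of \cite{PPSC,APPS} in common payoff games. There the payoff rises from one period to the next, so there are finitely many periods. Groups of interchangeable two-action players are used to implement polynomial payoffs for regret matching in \cite{RM}. Three populations which replace one another cyclically appear in \cite{ML}. Our estimates use exponential drift arguments in the spirit of \cite{H}, and a supermartingale argument is also the main tool for coordination games in \cite{DGR}.

\medskip
\textbf{Our contribution:}
Theorem \ref{thm} gives a common payoff game in which neither $p^t$ nor its time average converges. To our knowledge this is the first such example for EW with realized actions. Corollary \ref{cor} gives a common payoff game in which $p^t$ converges to a pure non-strict equilibrium.

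The difficulty is to sustain an oscillation which survives every fluctuation of bounded size. In our game, all players but one play action $1$ with a probability tending to zero. Three groups of players become dominant in turn, at a small common scale $\mu$. Each group grows because its members are complementary. It is then stopped by a simultaneous update which makes it overshoot. On rare occasions the remaining player receives a push. A feedback mechanism keeps $\mu$ large enough for infinitely many pushes to occur, and small enough for the probabilities of a breakdown to be summable.

The game has many players and many payoff ties, and it uses two different learning rates. On the oscillating trajectories, $p^t$ approaches a segment of equilibria without converging to a point.

Section \ref{sec:model} recalls the model and Section \ref{sec:game} defines the game. Section \ref{sec:module} studies one group of players, and Section \ref{sec:phase} the passage from one group to the next. The theorem is proved in Section \ref{sec:thm}, and Section \ref{sec:open} lists open questions. Three lemmas are proved in the Appendix.

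\section{Model}\label{sec:model}

Each player $k$ has actions $0$ and $1$, and is called \emph{active} at a stage if they play $1$. All players have the same payoff function $u$, and player $k$ has a learning rate $\eta_k>0$. At stage $t$ the actions $a_k^t$ are drawn independently given the past, player $k$ being active with probability $p_k^t\in(0,1)$. The weight of each action $a_k$ is then multiplied by $\exp(\eta_ku(a_k,a^t_{-k}))$. In terms of the \emph{scores} $y_k^t=\log\bigl(p_k^t/(1-p_k^t)\bigr)$, this reads
\begin{equation}\label{eq:EW}
y_k^{t+1}=y_k^t+\eta_k\bigl(u(1,a^t_{-k})-u(0,a^t_{-k})\bigr).
\end{equation}
Uniform initial weights correspond to $y^0=0$. The probability that the set of active players is $I$ is proportional to $\prod_{k\in I}e^{y_k}$. We write $\mathcal F_t$ for the history before stage $t$.

\medskip
\noindent\textbf{Notations:} We fix a number $Z\ge2$, then a large integer $J$, and set
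\[
D=100,\quad R=120,\quad N=J^3,\quad M=N^{2D},\quad \alpha=M^{-4},\quad \nu=M^{-8}.
\]
Constants $C$ depend only on $Z$. Constants $C_J$ may also depend on $J$. Both may change from line to line, and $o(\cdot)$ refers to $J\to\infty$. A further quantity $L$ will be taken large in terms of $J$. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-C_Je^{-5L}$. We write $\E[X;G]=\E[X\1_G]$.

\section{The Game}\label{sec:game}

There are two special players, a \emph{memory} $m$ and an \emph{oscillator} $z$. The other players form five \emph{modules}, grouped in three \emph{generations} indexed modulo $3$:
\[
\text{generation 0: } \up,\ \dn;\qquad \text{generation 1: } \circ;\qquad \text{generation 2: } +,\ -.
\]
Two modules of the same generation are \emph{siblings}. Each module consists of a \emph{pool} of $N$ players and of two \emph{helpers}. Pool players have learning rate $J$. All other players have learning rate $20$.

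Given a profile $a$ and a module $v$, let $\beta_v$ and $\chi_v$ be the numbers of active pool players and of active helpers in $v$. Let $\omega_v$ be the number of active pool players in the generation preceding $v$. Let $K_v$ consist of the helpers of $v$, the players of its sibling if it has one, and all players of the preceding generation. For a set $K$ of players, put $\act{K}=\sum_{k\in K}a_k/\eta_k$. Define
\begin{align*}
u_v&=\1_{\chi_v=2,\ \beta_v\ge D}+\alpha\,\omega_v\1_{\chi_v\ge1,\ \beta_v+\chi_v\ge D+1}-\nu\,\act{K_v}\1_{\beta_v\ge D+1},\\
u_{\rm thin}&=-J^{-3}\,\1_{\beta_\dn\ge R+1},\\
u_{\rm read}&=-\act{\up}\1_{\beta_\circ\ge R+1}-a_m\act{\dn}\1_{\beta_\circ\ge R}
-\bigl(a_z\act{+}+(1-a_z)\act{-}\bigr)\bigl(\1_{\beta_\up\ge R}+\1_{\beta_\dn\ge R}\bigr),\\
u_{\rm step}&=\bigl(2Z\act{z}-\act{m}\bigr)\1_{\chi_+=2,\ \beta_+\ge D+1}
+\bigl(-2Z\act{z}-\act{m}\bigr)\1_{\chi_-=2,\ \beta_-\ge D+1}.
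\end{align*}
Let $\mathcal B$ be the set of profiles in which every module has at least two active players. Outside $\mathcal B$, the common payoff is
\[
u=\sum_vu_v+u_{\rm thin}+u_{\rm read}+u_{\rm step}.
\]
The payoffs on $\mathcal B$ only serve to initialize the process. They are chosen in Section \ref{sec:thm}, and no constant below depends on them.

The terms have the following roles. Under $u_v$, the module $v$ rises to the level of the preceding generation, overshoots it, and then lowers the scores in $K_v$. Since $K_v$ contains its own helpers, it stops growing. The term $u_{\rm thin}$ eliminates all but $R$ pool players of $\dn$, and lowers the level considerably. The term $u_{\rm read}$ decides which of two siblings rises next: it compares the current level with $y_m$, or $y_z$ with $0$. Finally, a stage at which an indicator in $u_{\rm step}$ equals $1$ is called a \emph{step}. It lowers $y_m$ by $1$ and changes $y_z$ by $\pm2Z$.

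\section{The Dynamics of One Module}\label{sec:module}

Fix a module $v$ and a nonempty set $\cL$ of pool players of the preceding generation, called \emph{live} players. The \emph{isolated chain} is the process \eqref{eq:EW} for the players of $v$, $\cL$, $m$ and $z$, with payoff $u_v+u_{\rm step}$ and all other actions set to $0$. We drop the index $v$.

Let $y_{(1)}\ge\dots\ge y_{(N)}$ be the pool scores, $\bar y$ their mean, and $\delta=y_{(1)}-\bar y$. At least half of the pool scores lie within $2\delta$ of $y_{(1)}$. Let $\Sigma_j=y_{(1)}+\dots+y_{(j)}$, and let $S_j$ be the $j$-th elementary symmetric polynomial in the numbers $e^{y_{(k)}}$. We shall often use
\[
e^{\Sigma_j}\le S_j\le N^je^{\Sigma_j}.
\]
Denote the two helper scores by $s$ and $s-g$, where $g\ge0$, and put
\[
c=e^s+e^{s-g},\qquad b=\log\sum_{k\in\cL}e^{y_k},\qquad h=\max(s,b),\qquad \ell=\bar y+s-2b .
\]

Scores can change only at stages with $\beta+\chi\ge D$ and $\omega+\beta+\chi\ge D+1$. We call these stages \emph{moves}. The table lists the \emph{ordinary} moves and their score increments. In an ordinary move the active players of the module keep their scores. All live players always receive the same increment.
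\[
\begin{array}{c|c|c|c|c|c}
\text{type}&(\omega,\chi,\beta)&\text{weight}&\text{inactive pool}&\text{inactive helpers}&\text{live}\\\hline
A&(0,2,D-1)&e^{2s-g}S_{D-1}/S_D&J& &\alpha J\\
W_1&(1,1,D-1)&c\,e^bS_{D-1}/S_D&\alpha J&20\alpha&0\\
W_2&(1,2,D-2)&e^{b+2s-g}S_{D-2}/S_D&\alpha J& &0\\
H_0&(1,0,D)&e^b&-\nu&20\alpha&0\\
H_1&(0,1,D)&c&-\nu J/20&20&\alpha J\\
T&(0,0,\ge D+1)&\sum_{j>D}S_j/S_D&0&-\nu&-\nu
\end{array}
\]
The weights, written $w_A,w_{W_1},\dots$, are proportional to the probabilities of the types. We put $w_W=w_{W_1}+w_{W_2}$.

All other moves are \emph{exceptional}. The active set of an exceptional move strictly contains that of an ordinary move of a type other than $T$. Hence, while the scores of the module and of $\cL$ are at most $-L/2$,
\begin{equation}\label{eq:exc}
\text{total weight of exceptional moves}\ \le\ C_Je^{-L/2}\,(w_A+w_W+w_{H_0}+w_{H_1}).
\end{equation}
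Any move changes each score by at most $CJ$, and changes $b$ by at most $\alpha J$.

A move is \emph{short} if $\beta+\chi=D$, and \emph{full} otherwise. The increments of a short move are $\omega$ times those of type $W_1$, $W_2$ or $H_0$. So a short move raises $\ell$ by at least $\alpha$, does not decrease $e^sS_{D-1}$, and leaves $b$, $y_m$ and $y_z$ unchanged.

We start the isolated chain with $b=-L$ and with all scores of the module in $[-d-\log^3d,\,-d]$, where $d\ge e^L$. Define three stopping times.
\begin{itemize}
\item $\tau_0$ is the first time at which $\ell\ge-\sqrt d$.
\item $\tau_1$ is the first time at which $\max(y_{(1)},s)\ge b-10^5J$.
\item $\tau_2$ is the first time from $\tau_1$ on at which $h\le-L^2$ or $\max(h,y_{(1)})>-L/2$.
\end{itemize}
The first lemma says that the scores of the module become balanced as they rise. We measure the imbalance by
\[
U=\sum_{k=1}^Ne^{4J^2(y_{(k)}-\bar y)}+e^{200D|s-\bar y|}+e^g .
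\]

\begin{lemma}\label{lem:rise}
Let $n$ be the number of full moves before $\tau_1$. There is an event $G_1\in\mathcal F_{\tau_1}$ of high probability on which $\tau_0\le\tau_1<\infty$, no full move occurs before $\tau_0$, and $n<5L$. Moreover $\E[e^nU_{\tau_1}^{1/2};G_1]\le e^{4J}$.
\end{lemma}

The second lemma controls the overshoot. Assign the cost $30J$ to a move of type $A$, $30\alpha J$ to types $W_1$ and $W_2$, $\alpha$ to types $H_0$ and $H_1$, zero to type $T$, and $J^4$ to an exceptional move. Let $Q$ be the total cost of the moves between $\tau_1$ and $\tau_2$, and put
\[
X=n+\tfrac14\log U_{\tau_1}+Q+30\,(h-y_{(1)})^+_{\tau_2},\qquad G_2=G_1\cap\{X\le5L\}.
\]

\begin{lemma}\label{lem:stop}
On $G_1$, the time $\tau_2$ is almost surely finite. Moreover:
\begin{enumerate}
\item[a)] $\E[e^X;G_1]\le e^{CJ}$. In particular $G_2$ holds w.h.p.
\item[b)] On $G_1$, at time $\tau_2$,
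\[
\delta\le X/J^2,\qquad y_{(1)}\ge-L-CJ-X,\qquad \max(h,y_{(1)})\le-L+CJ+X/30 .
\]
On $G_2$, we have $h\le-L^2$ at time $\tau_2$, and at most $C_JL^2$ moves occur between $\tau_1$ and $\tau_2$.
\item[c)] At time $\tau_2$, $\E[e^{-(y_{(1)}+L)/2};G_2]\le1$.
\end{enumerate}
\end{lemma}

The third lemma concerns the pool of $\dn$ under the payoff $u_{\rm thin}$ alone. A player then loses $J^{-2}$ when exactly $R$ others are active, and no score ever rises. Stages with $\beta\in\{R,R+1\}$ are called \emph{thinning stages}.

\begin{lemma}\label{lem:thin}
Start this pool with scores in $[-C_JL,-L/2]$, and stop when at most $R$ scores exceed $-L^2$. With high probability there are at most $C_JL^2$ thinning stages, and $y_{(R)}\ge-C_JL$ at the end. If $\delta\le1$ initially, then with probability at least $1-e^{-J^2}$ every score has fallen by at least $J^2$ at the end.
\end{lemma}

\section{From One Generation to the Next}\label{sec:phase}

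We return to the whole game.

\begin{definition}
Let $v$ be a module of generation $i$ (the \emph{incumbent}), $v'$ a module of generation $i+1$ (the \emph{challenger}), and $\cL$ a subset of the pool of $v$. A score vector is \emph{settled}, with \emph{level} $b=\log\sum_{k\in\cL}e^{y_k}=-L$ and \emph{depth} $d$, if the following conditions hold.
\begin{enumerate}
\item[(S1)] $L>0$, $d\ge e^L$, all module scores are at least $-d^2$, and $y_z\in Z+2Z\mathbb Z+[-1,1]$.
\item[(S2)] The scores in $\cL$ are at least $-L^{5/4}$. If $v=\dn$, then $|\cL|=R$. Otherwise $\cL$ is the whole pool of $v$, and this pool has $\delta\le L/100$.
\item[(S3)] All other players of generations $i$ and $i-1$ have scores at most $-L^{3/2}$.
\item[(S4)] The scores of $v'$ lie in $[-d-\log^3d,-d]$. The scores of its sibling $v''$, if there is one, are at most $-d-\log^4d$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop}
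From a settled state, there are a stopping time $\tau$ and an event $G\in\mathcal F_\tau$ of high probability with the following properties. On $G$, the state at time $\tau$ is settled with incumbent $v'$, some level $b'$ and some depth $d'$, and:
\begin{enumerate}
\item[a)] $e^{d/2}\le\tau\le e^{C_Jd}$, $d'\ge e^{d/3}$, and all module scores stay at most $b/2$ until $\tau$. The scores $y_m$ and $y_z$ change only through steps of $v'$, and not during the first $e^{d/2}$ stages.
\item[b)] If $v=\circ$, the new challenger is $\dn$ when $y_m\le2b$, and $\up$ when $y_m\ge b/2$. If $v\in\{\up,\dn\}$, the new challenger has the sign opposite to $y_z$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[c)] $\E[e^{5(b'-b)};G]$ is at most $e^{CJ}$, and at most $e^{-J^2/2}$ if $v'=\dn$.
\item[d)] If $v'\ne\dn$, then $\E[e^{-(b'-b)/2};G]\le1$.
\item[e)] If $v'\in\{+,-\}$, then $\P(G\text{ and no step before }\tau)\le1-e^{2b}/C_J$.
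\end{enumerate}
\end{proposition}

We call the period before $\tau$ a \emph{phase}, and say that it \emph{succeeds} on $G$.

\begin{proof}
If $L$ is below a threshold depending on $J$, take $G=\emptyset$. So assume that $L$ is large.

\emph{1. An auxiliary process.} A \emph{masked} player draws an action and is updated as usual, but is treated as inactive when updates are computed. We mask $v''$ and the players in (S3) throughout, and we mask $v'$ during the first $t_*=\lceil e^{d/2}\rceil$ stages. Until $\tau_2$ we also omit the terms of $u_{\rm thin}$ and $u_{\rm read}$ which involve $\beta_{v'}$. From $t_*$ to $\tau_2$, the players of $v'$, $\cL$, $m$ and $z$ then follow the isolated chain of $v'$.

If $v'\ne\dn$, let $\tau=\tau_2$. If $v'=\dn$, we also mask $\cL$ and the helpers of $v'$ from $\tau_2$ on. The pool then follows Lemma \ref{lem:thin}, and $\tau$ is the stopping time of that lemma. Its hypothesis holds on $G_2$, by Lemma \ref{lem:stop} b) and $y_{(N)}\ge y_{(1)}-N\delta$.

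\emph{2. Durations.} The following statements hold w.h.p. Before $\tau_0$ all moves are short. So there are at most $C_Jd$ of them, and the scores of $\cL$, $m$ and $z$ are constant. Each stage between $t_*$ and $\tau_0$ is a move with probability at least
\begin{equation}\label{eq:rate}
\tfrac12e^{-L}\max(e^sS_{D-1},S_D)\ \ge\ \tfrac12e^{-L-D(d+\log^3d)} .
\end{equation}
At $\tau_0$ we have $\bar y\ge-2\sqrt d$, so each pool score of $v'$ is at least $-2N\sqrt d$. Short moves raise $\ell$, and there are fewer than $5L$ full moves before $\tau_1$. With Lemmas \ref{lem:stop} and \ref{lem:thin}, this leaves at most $C_J\sqrt d$ moves or thinning stages between $\tau_0$ and $\tau$. The pool scores therefore stay above $-C_J\sqrt d$, and each waiting time has mean at most $e^{C_J\sqrt d}$. Markov's inequality gives, w.h.p.,
\begin{equation}\label{eq:dur}
\tau-\tau_0\le e^{C_J\sqrt d},\qquad \tau\le e^{C_Jd}.
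\end{equation}
By (S2), a stage before $\tau_0$ has $\beta_v\ge R$ with probability at least $\frac12e^{-RL^{5/4}}$. Since $L\le\log d$, w.h.p.
\begin{equation}\label{eq:many}
\text{at least $e^{2d/5}$ of the first $t_*$ stages have }\beta_v\ge R .
\end{equation}

\emph{3. The true and auxiliary processes agree.} Their updates coincide at any stage at which none of the following occurs:
\begin{enumerate}
\item[(i)] a masked player outside $v''$ is active;
\item[(ii)] $v''$ has at least $D$ active players, or has an active player while $\beta_{v'}\ge D$;
\item[(iii)] the stage precedes $\tau_2$ and $\beta_{v'}\ge R-1$.
\end{enumerate}
At such a stage generation $i-1$ is inactive, so no payoff on $\mathcal B$ enters \eqref{eq:EW}. We show that w.h.p.\ none of (i)--(iii) occurs before $\tau$.

For (i), a player of $v'$ is active before $t_*$ with probability at most $C_Jt_*e^{-d}$. Before the first full move, a player in (S3) never gains, and loses at least $\nu$ at each stage with $\beta_v\ge R$. This loss comes from $u_v$, or from $u_{\rm thin}$ if the player is an eliminated pool player of $v=\dn$. Summing a geometric series, the probability that such a player is active before $\tau_0$ and before any full move is at most $C_J\exp(RL^{5/4}-L^{3/2})$. By \eqref{eq:many} and \eqref{eq:dur}, these scores stay below $-e^{d/3}$ from $\tau_0$ to $\tau$, and w.h.p.\ the players remain inactive. The players masked at $\tau_2$ start below $-L^2$. They never gain, and at each stage they lose at least $\nu$ with probability at least $e^{-C_JL}$. The same geometric series applies to them.

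For (ii), the scores of $v''$ never rise. By (S4) and \eqref{eq:rate}, before $\tau_0$ the probability of (ii) at a stage is at most $e^{-\log^4d}$ times the probability of a move. There are at most $C_Jd$ such moves. Before $t_*$ and after $\tau_0$ there are at most $2e^{d/2}$ stages, during which $v''$ is w.h.p.\ inactive.

For (iii), there are at most $C_JL^2$ full moves before $\tau_2$. Each has $\beta_{v'}\ge R-1$ with conditional probability at most $C_Je^{-(R-D-2)L/2}=C_Je^{-9L}$.

\emph{4. The new state.} Take as new live set the pool of $v'$, or its $R$ highest players if $v'=\dn$. By Lemmas \ref{lem:stop} and \ref{lem:thin}, these scores lie in $[-C_JL,-L/2]$, so $L/3\le-b'\le C_JL$. All other scores of generations $i$ and $i+1$ are at most $-L^2$. If $v'\ne\dn$, then $\delta\le5L/J^2$. This gives (S2) and (S3).

During the phase, the scores within each module of generation $i-1$ all receive the same increments. Their range therefore remains at most $d^2$. Let $-d'$ be the highest score of this generation at time $\tau$, and take its module as the new challenger. Let $n_*$ count the stages before $\tau_0$ with $\beta_v\ge D+1$. Then $e^{d/3}\le\nu n_*\le d'\le e^{C_Jd}$, and every module score is at least $-d^2-2n_*-e^{C_J\sqrt d}\ge-(d')^2$. This gives (S1), the first half of (S4), and a).

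Suppose that generation $i-1$ has two modules. Let $\Gamma$ be the total loss of a score in $\up$ minus that of a score in $\dn$, or the same difference for $+$ and $-$. For the second half of (S4) it suffices that $|\Gamma|\ge e^{d/20}$. The increments of $\Gamma$ are respectively
\[
\1_{\beta_v\ge R+1}-a_m\1_{\beta_v\ge R}\qquad\text{and}\qquad(2a_z-1)\1_{\beta_v\ge R}.
\]
Before $\tau_0$, (S2) shows that $\P(\beta_v\ge R+1)/\P(\beta_v\ge R)$ lies between $e^{-1.02L}/C_J$ and $C_Je^{-L}$. Also $|y_z|\ge1$. In each case listed in b), the mean increment therefore has the required sign and absolute value at least $e^{-L^2}$. By Azuma's inequality, w.h.p.\ the martingale part of $\Gamma$ is at most $t^{2/3}$ in absolute value at all times $t\ge t_*$. Together with \eqref{eq:dur}, this proves b) and $|\Gamma|\ge e^{d/20}$ in those cases.

There remains the case $v=\circ$ and $2b<y_m<b/2$. In the auxiliary process, the actions of $m$ before $t_*$ affect only the scores of generation $0$, which is masked. Condition on all actions of $\cL$, $v'$ and $z$, and on those of $m$ from $t_*$ on. Then $\Gamma$ is a constant minus a binomial variable. By \eqref{eq:many} it has at least $e^{2d/5}$ trials, and its parameter lies in $[d^{-2}/2,1/2]$. Each value has probability at most $Cde^{-d/5}$, so again $|\Gamma|\ge e^{d/20}$ w.h.p.

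Let $G$ be the intersection of the high probability events above.

\emph{5. The estimates.} By Lemma \ref{lem:stop} b), $e^{5(b'-b)}\le e^{CJ+X/6}$, which gives the first bound in c). If $v'=\dn$, the event $X>J^2$ contributes at most $e^{CJ-5J^2/6}$. If $X\le J^2$, then $\delta\le1$ at $\tau_2$, and Lemma \ref{lem:thin} bounds the contribution by $e^{CJ}(e^{-J^2}+e^{-5J^2})$. This proves c). Part d) follows from Lemma \ref{lem:stop} c), since $b'\ge y_{(1)}$.

Finally, by Lemma \ref{lem:rise}, with probability at least $1/2$ the event $G_1$ holds and $e^nU_{\tau_1}^{1/2}\le e^{5J}$. At $\tau_1$, the current level and all scores of $v'$ are then within $C_J$ of $-L$. The next move has $\chi=2$ and $\beta=D+1$ with probability at least $e^{-2L}/C_J$. It is then a step, which proves e).
\end{proof}

\section{A Non-Convergence Theorem}\label{sec:thm}

\begin{theorem}\label{thm}
For every $\varepsilon\in(0,1/2)$ there are a finite common payoff game with two actions per player, constant learning rates, and a player $z$ such that the following holds. Let $\mathcal O$ be the event that $p_k^t\to0$ for every $k\ne z$, and that each of the sequences
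\[
p_z^t\qquad\text{and}\qquad\frac1t\sum_{j<t}a_z^j
\]
has limit inferior at most $\varepsilon$ and limit superior at least $1-\varepsilon$. Then $\P(\mathcal O)\ge1-\varepsilon$ for uniform initial weights, and $\P(\mathcal O)>0$ for all positive initial weights.
\end{theorem}

\begin{proof}
Choose $Z\ge2$ with $e^{1-Z}\le\varepsilon$, and then $J$ large. Start first from a settled state with incumbent $\circ$, and apply Proposition \ref{prop} repeatedly. Three consecutive phases form a \emph{round}. Let $b_j$ and $\mu_j$ be the values of $b$ and $e^{y_m}$ at the start of round $j$. Let $I_j$ be the indicator that all earlier phases succeeded.

\emph{All phases succeed with probability close to one.} We claim that for a suitable $B=B(J)$, the variables $\Psi_j=(e^{5b_j}+B\mu_j)I_j$ satisfy, conditionally on the history at the start of round $j$,
\begin{equation}\label{eq:super}
\E[\Psi_{j+1}]\le\Psi_j-\tfrac12e^{5b_j}I_j .
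\end{equation}
Assume $I_j=1$, and note that $\mu_{j+1}\le\mu_j$ if the round succeeds. If $\mu_j\le e^{2b_j}$, part b) of the proposition shows that the second phase has challenger $\dn$. Part c) then gives
\[
\E[e^{5b_{j+1}}I_{j+1}]\le e^{2CJ-J^2/2}e^{5b_j}\le\tfrac12e^{5b_j}.
\]
If $\mu_j>e^{2b_j}$, parts c) and e) give
\[
\E[\Psi_{j+1}]\le e^{3CJ}e^{5b_j}+B\mu_j\bigl(1-e^{2b_j}/C_J\bigr).
\]
Since $\mu_je^{2b_j}\ge e^{5b_j}$, this is at most $B\mu_j$ for large $B$. So \eqref{eq:super} holds in both cases.

It follows that $\sum_j\E[e^{5b_j}I_j]\le2\Psi_0$. By c), the conditional probability of a failure in round $j$ is at most $C_Je^{5b_j}$. Thus all phases succeed with probability at least
\begin{equation}\label{eq:succ}
1-C_J(e^{5b_0}+\mu_0).
\end{equation}
On that event, the sum of $e^{5b}$ over all phases is almost surely finite. The level therefore tends to $-\infty$, and by a) so do all module scores.

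\emph{There are infinitely many steps.} If all phases succeed and there are finitely many steps, then $y_m$ is eventually constant. By b), the challenger is eventually never $\dn$. But by d), the process $e^{-b/2}$ is a nonnegative supermartingale when it is started at any given phase, set to zero at a failure, and stopped when $\dn$ becomes the challenger. It is almost surely bounded, which contradicts $b\to-\infty$. So there are almost surely infinitely many steps, and $y_m\to-\infty$.

\emph{Player $z$ oscillates.} Suppose that $y_z>0$ at the start of all sufficiently late phases. By a) and b), all late steps then lower $y_z$ by $2Z$, which is impossible. The same argument applies to $y_z<0$. By (S1), infinitely many phases start with $y_z\ge Z-1$, and infinitely many with $y_z\le1-Z$. This proves the statement about $p_z^t$.

By a), a phase of depth $d$ starts before time $d^{C_J}$, and $p_z^t$ is constant during its first $e^{d/2}$ stages. So the time averages of $p_z^t$ oscillate in the same way. The strong law for bounded martingale differences gives $\frac1t\sum_{j<t}(a_z^j-p_z^j)\to0$. Hence $\mathcal O$ holds almost surely when all phases succeed.

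\emph{Initialization.} For a large $L_1$, put $d=e^{2L_1}$ and define a score vector $\xi$ as follows. The pool of $\circ$ and the memory have score $-L_1$, the module $-$ has scores $-d-1$, all other module players have score $-2d$, and $\xi_z=Z$. Every vector within sup-distance $1$ of $\xi$ is settled. We choose $L_1$ so that \eqref{eq:succ} is at least $1-\varepsilon/2$ for all these vectors.

On $\mathcal B$, first set $u(a)=\sum_k\xi_ka_k/\eta_k$. Any profile with at least three active players in each module then adds $\xi$ to the scores. Next, for each player $k$ and each sign, select one such profile, the selected profiles being at mutual Hamming distance at least $3$. Redefine $u$ on the neighbors of each selected profile so that playing it adds $\pm1$ to $y_k$ and leaves the other scores unchanged.

Under uniform weights, with probability $1-o(1)$ the first profile has at least three active players in each module and is at distance at least $3$ from all selected profiles. In that case $y^1=\xi$, so $\P(\mathcal O)\ge1-\varepsilon$ for large $J$. From any other initial scores, a finite sequence of selected profiles leads within distance $1$ of $\xi$. This sequence has positive probability, so $\P(\mathcal O)>0$.
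\end{proof}

\begin{corollary}\label{cor}
For every $\varepsilon>0$ there are a finite common payoff game and constant learning rates for which $p^t$ converges to a pure Nash equilibrium that is neither strict nor a NEEP with maximal support. This has probability at least $1-\varepsilon$ for uniform initial weights, and positive probability for all positive initial weights.
\end{corollary}

\begin{proof}
Replace $2Z$ by $-2Z$ in the first term of $u_{\rm step}$. The proof that there are infinitely many steps is unchanged, and each step now lowers $y_z$. So $p^t\to0$ when all phases succeed. The payoff vanishes at all profiles with at most two active players. Hence the profile $0$ is a non-strict equilibrium, and letting $z$ randomize gives a NEEP with larger support.
\end{proof}

\begin{remark}
The process depends only on the products $\eta_ku$. The same conclusions therefore hold with learning rate $1$ for everyone, in the weighted potential game where player $k$ has payoff $\eta_ku$.
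\end{remark}

\section{Open questions}\label{sec:open}

\begin{enumerate}
\item Our pool players learn faster than their helpers. Can convergence fail when both the payoff and the learning rate are common?
\item The overshoot uses large updates. For a fixed common payoff game, does EW converge almost surely once all learning rates are small enough?
\item In our example, $p^t$ approaches the set of equilibria on the event $\mathcal O$. Does this weaker property hold almost surely in every common payoff game?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{APPS} I.~Anagnostides, I.~Panageas, N.~Patris and T.~Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
\bibitem{BNP} J.~P.~Bailey, S.~G.~Nagarajan and G.~Piliouras. Stochastic multiplicative weights updates in zero-sum games. arXiv:2110.02134, 2021.
\bibitem{DGR} M.~D'Andrea, F.~Gensbittel and J.~Renault. Games played by exponential weights algorithms. arXiv:2407.06676, 2024.
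\bibitem{GVM} A.~Giannou, E.-V.~Vlatakis-Gkaragkounis and P.~Mertikopoulos. Survival of the strictest: stable and unstable equilibria under regularized learning with partial information. \emph{COLT}, 2021.
\bibitem{H} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability} 14, 1982.
\bibitem{HCM} A.~H\'eliou, J.~Cohen and P.~Mertikopoulos. Learning with bandit feedback in potential games. \emph{NeurIPS}, 2017.
\bibitem{KPT} R.~Kleinberg, G.~Piliouras and \'E.~Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. \emph{STOC}, 2009.
\bibitem{ML} R.~M.~May and W.~J.~Leonard. Nonlinear aspects of competition between three species. \emph{SIAM Journal on Applied Mathematics} 29, 1975.
\bibitem{MS} D.~Monderer and L.~S.~Shapley. Fictitious play property for games with identical interests. \emph{Journal of Economic Theory} 68, 1996.
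\bibitem{MPS} V.~Muthukumar, S.~Phade and A.~Sahai. On the impossibility of convergence of mixed strategies with no regret learning. arXiv:2012.02125, 2020.
\bibitem{PPP} G.~Palaiopanos, I.~Panageas and G.~Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. \emph{NeurIPS}, 2017.
\bibitem{PPSC} I.~Panageas, N.~Patris, S.~Skoulakis and V.~Cevher. Exponential lower bounds for fictitious play in potential games. arXiv:2310.02387, 2023.
\bibitem{WALZM} G.~Wang, K.~Acharya, L.~Lakshmikanthan, J.~Ziani and V.~Muthukumar. Last-iterate convergence for symmetric, general-sum, $2\times2$ games under the exponential weights dynamic. arXiv:2502.08063, 2025.
\bibitem{RM} \emph{Does regret matching converge in potential games?} arXiv:2612.30801, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

In the first two proofs the isolated chain is observed only at moves. A prime denotes the value after the next move, and $\Delta$ denotes the increment.

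\subsection{Proof of Lemma \ref{lem:rise}}

Let $n$ now be the running number of full moves. Stop at $\tau_1$ or when $n\ge5L$, whichever comes first. Until then all scores of the module and of $\cL$ are at most $-L/2$, and $\ell\le CJ$. The number of moves is finite, since short moves raise $\ell$.

Write $U=U_1+U_2+U_3$ for the three terms of $U$, and put
\[
V=U\exp\bigl(M^{-2}(y_{(D)}-s)^+\bigr),\qquad\text{so that}\qquad U\le V\le U^2 .
\]
An ordinary short move multiplies each $U_i$, and $V$, by at most $2$.

\medskip
\noindent\textbf{Claim:} If $U\ge e^J$, then $\E[V'\mid\text{ordinary short move}]\le(1-M^{-7})V$.
\medskip

Call $U_i$ \emph{large} if $U_i>\sqrt U$. The other terms contribute at most $6e^{-J/2}U$ to $U'$, which is negligible against $U$ times any fixed negative power of $M$.

From the table, $w_W/w_{H_0}\ge N^{-D}e^{s-y_{(D)}}$. If $s\le y_{(D)}$, this ratio is also at most $3N^De^{s-y_{(D)}}$. Since $\delta\le(\log U)/(4J^2)$, a large $U_2$ forces one of two situations:
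\begin{itemize}
\item[(I)] $s<\bar y$ and $s\le y_{(D)}-\sqrt J$, so a $W$ move has probability at most $e^{-\sqrt J/2}$;
\item[(II)] $s>\bar y$ and $s\ge y_{(D)}+\sqrt J$, so an $H_0$ move has probability at most $e^{-\sqrt J/2}$.
\end{itemize}

\emph{Moves of type $W$, outside situation (I).} We show that each large $U_i$ contracts in mean by a factor $1-\alpha JN^{-D-1}$ or better.

For $U_1$, condition on the number $j\in\{D-1,D-2\}$ of active pool players. Let $\pi_k$ be the probability that the player of rank $k$ is active. Put $q_k=e^{4J^2(y_{(k)}-\bar y)}/U_1$ and $\kappa=4\alpha J^3$. Then
\[
\frac{\E U_1'}{U_1}=e^{\kappa j/N}\sum_kq_k\bigl(1-\pi_k(1-e^{-\kappa})\bigr)
\le1-\frac{\kappa}{N}\sum_{k<l}(q_k-q_l)(\pi_k-\pi_l)+C\kappa^2 .
\]
All terms of the last sum are nonnegative. If $U_1$ is large, then $\delta\ge1/(12J)$ and $q_1-q_N\ge1/(2N)$. The top $j$ players form the active set with probability at least $N^{-j}$. Exchanging the first and last players therefore gives $\pi_1-\pi_N\ge(1-e^{-\delta})N^{1-D}$. This yields the contraction.

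If $U_2$ is large we are in situation (II), and $s-\bar y$ falls by at least $\alpha J/2$.

If $U_3$ is large, then $g\ge J/2$. Type $W_2$ leaves $g$ unchanged. Type $W_1$ lowers it by $20\alpha$ with probability $1-o(1)$, and raises it by $20\alpha$ otherwise. Moreover $s-g\le y_{(D-1)}$, because otherwise $g\le|s-\bar y|+\delta<\frac12\log U$. Hence $w_{W_2}\le N^{D-2}w_{W_1}$, which yields the contraction.

The second factor of $V$ grows by at most $\exp(\alpha JM^{-2})$. Altogether $\E[V'\mid W]\le(1-M^{-5})V$.

\emph{Moves of type $H_0$, outside situation (II).} Such a move multiplies $U_1$ by at most $e^{4J^2\nu}$, lowers $U_2$ if it is large, and leaves $U_3$ unchanged. It does not raise the second factor of $V$. So $V'\le(1+9J^2\nu)V$. If $y_{(D)}-s\ge1$, the second factor is multiplied by $\exp(-20M^{-6})$, and $V'\le(1-M^{-6})V$. If $y_{(D)}-s<1$, a $W$ move has probability at least $N^{-D}/4$, and its contraction outweighs the loss $9J^2\nu$. This proves the Claim.

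\medskip
Now put
\[
Y=e^{\nu\ell}(V-e^{3J})+3e^{3J},\qquad Y_*=e^{\nu\ell}(V+e^{3J}),\qquad x=\max(y_{(1)},s)-b .
\]
Since $e^{\nu\ell}\le2$, we have $Y\ge e^{\nu\ell}V+1$. Also
\begin{equation}\label{eq:xl}
2x-\ell\le2\delta+|s-\bar y|\le\log U .
\end{equation}
We show that $e^nY$ is a supermartingale. An ordinary short move has $\alpha\le\Delta\ell\le1$. By the Claim, conditionally on such a move,
\[
\E[\Delta Y]\le e^{\nu\ell}\bigl(-\tfrac12M^{-7}V+4e^{2J}-\nu\alpha e^{3J}\bigr)\le-\tfrac12\nu\alpha Y_* .
\]
Comparing $w_A$ with $w_{W_1}$, and $w_{H_1}$ and $w_T$ with $w_{H_0}$, shows that an ordinary full move has probability at most $CNe^x$. Before $\tau_1$ we have $x<-1000DJ$. By \eqref{eq:xl}, this probability is then at most $CNe^{-500DJ}\min(1,Y_*)$. Such a move multiplies $U_1$ by at most $e^{4D}$, because $N=J^3$, and it multiplies $V$ by at most $Ce^{200DJ}$. So it raises $e^nY$ by at most $e^n(e^{201DJ}Y_*+6e^{3J})$, and its mean contribution is $o(\nu\alpha)e^nY_*$.

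Exceptional moves have probability at most $C_Je^{-L/2}$. Those which are full have probability at most $C_Je^{x-L/2}$. Their mean contribution is therefore at most $C_Je^{-L/2}e^nY_*$. This proves the supermartingale property.

Initially $\ell\le-d$ and $\log V\le C_J\log^3d$, so $Y\le4e^{3J}$. Hence $n$ reaches $5L$ with probability at most $4e^{3J-5L}$. At $\tau_1$, \eqref{eq:xl} gives $\ell\ge-CJ-\log U$, so $Y\ge\frac12\sqrt U$. Optional stopping gives the moment bound. In particular, w.h.p.\ $\log U_{\tau_1}\le10L$, and then $\tau_0\le\tau_1$.

Finally, by \eqref{eq:xl}, a move before $\min(\tau_0,\tau_1)$ is full with probability at most
\[
C_Je^x\le C_Je^{4\nu x}\le C_Je^{2\nu\ell}U\le C_Je^{-\nu\sqrt d}\,Y .
\]
After at most $C_Jd$ short moves the time $\tau_0$ is reached. A union bound shows that w.h.p.\ no full move precedes it. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:stop}}

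\noindent a) Put $\lambda=25D$, $\Lambda=2DJ$ and
\[
r=h-y_{(D+1)},\qquad r_0=h-y_{(D)},\qquad \rho=s-\log\frac{\nu S_{D+1}}{5S_D}.
\]
Let $F(r)=\log\bigl(1+e^{\Lambda+\min(r,-\sqrt J)}\bigr)$. Let $\varphi(\rho)=20e^\rho$ for $\rho\le0$, and $\varphi(\rho)=20-2\rho$ for $\rho\ge0$. Let $\Phi_0$ be the cost accumulated since $\tau_1$, and
\begin{align*}
\Phi_1&=\Sigma_{2D}-\tfrac12\Sigma_{4D},&\Phi_2&=\lambda F(r),&\Phi_3&=\lambda\bigl(\max(h,y_{(D)}+\log M)-\bar y\bigr),\\
\Phi_4&=(b-s)^+,&\Phi_5&=(g+\varphi(\rho))/J,&\Phi&=\Phi_0+\dots+\Phi_5 .
\end{align*}

\emph{Bounds on $\Phi$.} We have $2\Phi_1\ge y_{(1)}-y_{(D+1)}\ge0$, hence $\bar y-y_{(D+1)}\le2D\Phi_1/N$. It follows that $\Phi_1+\Phi_3\ge\lambda\max(r,\log M)$. Also $\Phi_5\ge-2(r^++C\log J)/J$. Therefore
\[
\Phi\ge\Phi_0+30r^+\ge\Phi_0+30(h-y_{(1)})^+ .
\]
At $\tau_1$ we have $\Phi_1\le2D\delta$ and $\Phi_2\le CJ$, and both $h-\bar y$ and $b-s$ are at most $CJ+\delta+|s-\bar y|$. So at that time
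\[
\Phi\le CJ+C\delta+(\lambda+1)|s-\bar y|+g/J\le CJ+\tfrac14\log U .
\]
By Lemma \ref{lem:rise}, it now suffices to prove that $e^\Phi$ is a supermartingale between $\tau_1$ and $\tau_2$. This also shows that the total cost is almost surely finite. Since each $T$ move lowers $h$ by $\nu$, $\tau_2$ is then finite.

We bound the sum over all moves of their weight times $e^{\Delta\Phi}-1$.

\medskip
\emph{Moves of type $A$.} The function $\Phi_1$ is invariant under translations of the pool. We may thus compute its increment by lowering the active set $I$ of $D-1$ pool players by $J$. This lowers $\Sigma_{4D}$ by at most $(D-1)J$. The formula $\Sigma_{2D}=\min_\theta[2D\theta+\sum_k(y_k-\theta)^+]$, taken at $\theta=y_{(2D)}$, then gives
\begin{equation}\label{eq:phi1}
\Delta\Phi_1\le\tfrac12(D-1)J-\sum_{k\in I}\min\bigl(J,(y_k-y_{(2D)})^+\bigr).
\end{equation}
Each of $\Phi_2,\dots,\Phi_5$ rises by at most $C$, because $y_{(D+1)}$ does not fall, $\bar y$ rises by at least $J(1-D/N)$, and $|\Delta\rho|\le CJ$. So $\Delta\Phi\le80J+C$. There are three cases.
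\begin{itemize}
\item If $r_0\le J-\Lambda$, then $w_A\le N^De^{s+r_0}$, and these moves contribute at most $e^{s-J}$.
\item Suppose that $r_0>J-\Lambda$ and $y_{(D)}-y_{(2D)}\ge0.9J$. The map $y\mapsto y-\min(J,(y-y_{(2D)})^+)$ is nondecreasing. When we average the exponential of \eqref{eq:phi1} over $I$, the largest term therefore comes from the top $D-1$ players. So $\E[e^{\Delta\Phi_1}\mid A]\le N^De^{-0.4(D-1)J}$, which outweighs the cost $30J$.
\item Suppose that $r_0>J-\Lambda$ and $y_{(D)}-y_{(2D)}<0.9J$. At least $D+1$ of the top $2D$ players are inactive, so $y'_{(D+1)}\ge y_{(D)}+0.1J$. Thus $r'\le r_0-0.1J+1$, whereas $r\ge r_0$. If $r_0\le0.05J$, then $F(r)$ falls by at least $0.05J-\sqrt J-2\ge0.04J$. If $r_0>0.05J$, the maximum in $\Phi_3$ rises by at most $0.95J+\log M$, so $\Phi_3/\lambda$ falls by at least $0.04J$. In both situations $\Delta\Phi\le-20J+C$.
\end{itemize}
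In the last two cases, these moves contribute at most $-w_A/2$.

\medskip
\emph{Moves of type $W$.} Here $\Delta\Phi_0+\Delta\Phi_1\le80\alpha J$, and each other $\Phi_i$ rises by at most $o(\alpha J)$. If $r_0\ge\log M+1$, then $\Delta\Phi_3=-(1-o(1))\lambda\alpha J$, and these moves contribute at most $-\alpha Jw_W$. Otherwise $w_W\le N^De^s(2e^{r_0}+e^{2r_0})\le M^3e^s$, and they contribute at most $CJe^s/M$.

\medskip
\emph{Moves of types $H_0$, $H_1$ and $T$.} By convexity, $e^{\Delta\Phi}-1\le\sum_{i=0}^5\psi(\Delta\Phi_i)$, where $\psi(x)=(e^{6x}-1)/6$. Let $\mathcal D_i$ be the sum over these moves of their weight times $\psi(\Delta\Phi_i)$. Recall that
\[
w_{H_0}=e^b,\qquad e^s\le w_{H_1}\le2e^s,\qquad w_T=(5+o(1))\,e^{s-\rho}/\nu .
\]
\begin{itemize}
\item From the table, $\mathcal D_0+\mathcal D_1\le2\alpha e^b+C\alpha e^s$.

\item We have $\mathcal D_2\le0$. Indeed, $F(r)$ cannot rise if $r>-\sqrt J$. Otherwise put $f=e^{\Lambda+r}/(1+e^{\Lambda+r})$. A move $H_0$ or $H_1$ raises $F(r)$ by at most $Cf$, a move $T$ lowers it by at least $\nu f/2$, and $w_{H_0}+w_{H_1}\le3N^De^{-\sqrt J}w_T$.

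\item For $\Phi_3$, a move $T$ causes no increase. The changes in $\bar y$ and $b$ contribute at most $C\nu Je^b+C\alpha Je^s$. The rise of $s$ under $H_0$ matters only if $b\le s+1$, so it contributes at most $C\alpha e^s$. A move $H_1$ raises $s$ only if the lower helper is active or $g<20$. Such moves have total weight at most $Ce^{s-g}$. This rise matters only if $s\ge y_{(D)}+\log M-20$, and then $r_0>0$ and $w_A\ge e^{-20}N^De^{s-g}$. Hence
\[
\mathcal D_3\le C\nu Je^b+C\alpha Je^s+o(1)\,w_A\1_{r_0>0}.
\]

\item A move $T$ preserves $\Phi_4$, and a move $H_1$ raises it by at most $\alpha J$. A move $H_0$ never raises it, and lowers it by $20\alpha$ if $b\ge s+1$. Hence $\mathcal D_4\le-10\alpha e^b+C\alpha Je^s$.

\item For $\Phi_5$, the moves $H_0$ contribute at most $C\alpha e^b/J$. A move $H_1$ has $\Delta g=2\Delta s-20$ and $\Delta\rho=\Delta s+o(1)$. So
\[
J\Delta\Phi_5=-20+\Delta\bigl(\varphi(\rho)+2\rho\bigr)+o(1).
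\]
This is at most $-20+o(1)$ if $\rho\ge0$, and at most $40+o(1)$ if $\rho<0$. A move $T$ lowers $\rho$ by $\nu$. It contributes at most $(10+o(1))e^s/J$ if $\rho\ge0$, and $-(100+o(1))e^s/J$ if $\rho<0$. In both cases, $\mathcal D_5\le-9e^s/J+C\alpha e^b/J$.
\end{itemize}

Adding everything, the ordinary moves contribute at most
\[
-\frac8Je^s-7\alpha e^b-\frac14w_A\1_{r_0>J-\Lambda}-\alpha Jw_W\1_{r_0\ge\log M+1}.
\]
When one of these indicators vanishes, the corresponding weight is at most $M^3e^s$. So the total is at most $-(w_A+w_W+w_{H_0}+w_{H_1})/C_J$. An exceptional move has $\Delta\Phi\le C_J$. By \eqref{eq:exc}, its contribution is absorbed when $L$ is large. This proves a).

\medskip
\noindent b) At $\tau_1$ we have $|b+L|\le n/J^2$, $\delta\le(\log U)/(4J^2)$, and $b-CJ-|s-\bar y|\le y_{(1)}\le b+CJ$. A later move of cost $q$ raises a pool score by at most $q/30$, lowers it by at most $q/J^2$, and raises $\delta$ by at most $q/J^2$. The three inequalities follow.

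On $G_2$ the third one excludes $\max(h,y_{(1)})>-L/2$, so $h\le-L^2$. There are at most $5L/\alpha$ moves of positive cost. Since each $T$ move lowers $h$ by $\nu$, there are at most $C_JL^2$ moves in all.

\medskip
\noindent c) Let $b_1$ be the value of $b$ at $\tau_1$. Stop at $\tau_2$, or earlier if $y_{(1)}\ge b_1+3$ or $b\le b_1-1$. On $G_2$ one of the last two conditions occurs. Before this time, the moves with $\beta\ge D+1$ have total weight at most $2Ne^{y_{(1)}}\le CNw_{H_0}$. Let $n_1$ count these moves since $\tau_1$, and let $n_2$ count the $H_0$ moves. Then $\exp(n_1/N^2-n_2)$ is a supermartingale.

A fall of $b$ by $1$ requires $n_1\ge1/\nu$, while $X\le J^2$ implies $n_2\le J^2/\alpha$. Both occur with probability at most $\exp(J^2/\alpha-1/(\nu N^2))\le e^{-J^2}$. Outside this event, on $G_2\cap\{X\le J^2\}$, the top pool score reaches $b_1+3$. At $\tau_2$ it is then at least $-L+3-X/J^2\ge-L+2$.

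On the two remaining events we use the lower bound in b). The expectation in c) is thus at most
\[
e^{-1}+e^{CJ+J^2/2}e^{-J^2}+e^{CJ}\,\E[e^{X/2};G_1,\ X>J^2]\le e^{-1}+e^{CJ-J^2/2}\le1 .
\]
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:thin}}

Call a thinning stage \emph{good} if its active set consists of $R$ players with the highest scores. After $j$ consecutive thinning stages with the same such set, any other set of size $R$ or $R+1$ has relative weight at most $e^{-j/J^2}$. So from any state, all remaining thinning stages are good with probability at least $\prod_{j\ge0}(1+C_Je^{-j/J^2})^{-1}>0$. The number of other thinning stages therefore has a geometric tail, and is w.h.p.\ at most $C_JL$. Only these stages can lower $y_{(R)}$, and each good stage lowers $y_{(R+1)}$ by $J^{-2}$. This proves the first assertion.

Suppose now that $\delta\le1$, and consider the first $2J^4$ thinning stages. For large $L$ they all precede the stopping time. With probability at least $1-C_Je^{-L/2}$, they all have $\beta=R$.

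As long as no player has been active in $J^2$ of them, half of the pool stays within $3$ of the top score. Then $RS_R\ge(N/2-R)e^{y_{(1)}-3}S_{R-1}$. So a given player is active at the next stage with $\beta=R$ with probability at most $e^{y_{(1)}}S_{R-1}/S_R\le C/N$. The probability that some player is active $J^2$ times is therefore at most
\[
N\binom{2J^4}{J^2}\Bigl(\frac CN\Bigr)^{J^2}\le N\Bigl(\frac CJ\Bigr)^{J^2}\le\frac12e^{-J^2}.
\]
Otherwise every score falls by at least $2J^2-1\ge J^2$. \hfill$\Box$

\end{document}
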